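# A Direct Proof of the Dual for Latent Task Structure Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the convex formulation of Jawanpuria & Nath (2012) for discovering groups of related tasks together with their shared features. Their main theorem identifies its dual as the minimization of a convex function over a simplex. We give a short proof. We write down one jointly convex function of the predictor and a point of the simplex. Minimizing it over the simplex gives the learning problem, and minimizing it over the predictor gives the dual objective. No minimax theorem, representer theorem or auxiliary kernel weights are needed. The proof allows singular kernel matrices, infinite-dimensional feature spaces and zero node weights. It also leads quickly to the optimality condition used by their active-set algorithm.

## 1. Introduction

Multi-task learning seeks to improve prediction by letting related tasks share information. Evgeniou & Pontil (2004) do this by keeping all the weight vectors near a common one. Jawanpuria & Nath (2012) give such a common vector to every subset of the tasks, and select among the subsets with a graph-based $\ell_1/\ell_q/\ell_p$ regularizer. Their method rests on their Theorem 1, which states that the problem has a convex dual over a simplex, with an explicit objective.

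The closest earlier work is on hierarchical kernel learning. Bach (2009) treats the case $q=2$, and Jawanpuria et al. (2011; 2015) obtain duals of the present form for $\ell_1/\ell_q$ regularizers. The derivation in the latter work first makes the regularizer quadratic, by repeated use of a lemma of Micchelli & Pontil (2005). It then dualizes the resulting SVM, interchanges a minimum and a maximum, and removes the auxiliary weights by further dualization.[^1] The quadratic reduction remains in use: for a closely related regularizer, Song et al. (2026, Lemma 3.1) employ three families of auxiliary weights.

The main contribution of this paper is a proof that never makes the regularizer quadratic. We write it as a minimum of weighted $\ell_q$-norms, indexed by the very simplex that appears in the theorem. The coefficients $\lambda_w(\gamma)$ of the dual are then just the weights of these norms, raised to the power dictated by Hölder's inequality. Nothing has to be eliminated afterwards, and convexity of the dual needs no separate calculation.

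The individual tools are known. Obozinski & Bach (2012, Section 5) use the perspective of a $q$-th power to represent other structured norms. Kloft et al. (2010) dualize block-norm kernel learning through dual norms. The perturbation argument for strong duality is classical (Rockafellar, 1970). Our contribution is to combine them so that the intermediate problems disappear.

Section 2 fixes the notation. Section 3 proves the main theorem, and Section 4 deduces the active-set condition. Section 5 concludes.

[^1]: This outline is from memory. We did not have the appendix of Jawanpuria et al. (2015), or the authors' proofs for the 2012 paper, at hand. Nothing below depends on them.

## 2. Notations and set-up

There are $T$ binary classification tasks. Task $t$ has examples $(\mathbf x_{ti},y_{ti})$, $i=1,\dots,m$, with $y_{ti}=\pm1$. The base kernels $k^1,\dots,k^n$ have feature maps $\phi^1,\dots,\phi^n$ into real Hilbert spaces. Let $\mathcal V$ be the family of all sets of tasks. For $w\in\mathcal V$, the ancestors $A(w)$ are its subsets and the descendants $D(w)$ are its supersets, both including $w$. Fix $C,\mu>0$, weights $d_v\ge0$ and exponents $p,q\in(1,2)$. Put
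$$\bar p=\frac{p}{2(p-1)},\qquad \bar q=\frac{q}{2(q-1)},$$
so that $2\bar p$ and $2\bar q$ are the Hölder conjugates of $p$ and $q$.

For each group $w$ and kernel $j$ there is a block of variables $h_w^j=\big(h_{0w}^j,(h_{tw}^j)_{t\in w}\big)$, with Hilbert norm
$$\|h_w^j\|^2=\mu\|h_{0w}^j\|^2+\sum_{t\in w}\|h_{tw}^j\|^2 .$$
We write $\|h_w\|_r=(\sum_j\|h_w^j\|^r)^{1/r}$, and $\langle h,h'\rangle$ for the sum of the inner products of the blocks. The predictors are
$$F_t(\mathbf x)=\sum_{w\ni t}\sum_j\langle h_{0w}^j+h_{tw}^j,\phi^j(\mathbf x)\rangle-b_t .$$
The vector $z(h,b)\in\mathbb R^{mT}$ of margins $y_{ti}F_t(\mathbf x_{ti})$ is linear in $(h,b)$. With the hinge loss $L(z)=C\sum_{t,i}\max(0,1-z_{ti})$, the learning problem is
$$P=\inf_{h,b}\ \tfrac12\Omega(h)^2+L(z(h,b)),\tag{1}$$
where
$$\Omega(h)=\sum_{v\in\mathcal V}s_v(h),\qquad s_v(h)=d_v\Big(\sum_{w\in D(v)}\|h_w\|_p^q\Big)^{1/q}.$$

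The dual is expressed through the multi-task kernel matrices $\mathbf K_w^j\in\mathbb R^{mT\times mT}$. The entry in position $(ti,t'i')$ is
$$\big(\mu^{-1}+\delta_{tt'}\big)\,y_{ti}\,y_{t'i'}\,k^j(\mathbf x_{ti},\mathbf x_{t'i'})$$
if $t,t'\in w$, and is zero otherwise. For $\beta\in\mathbb R^{mT}$, put $g_t^j=\sum_i\beta_{ti}y_{ti}\phi^j(\mathbf x_{ti})$, and let $a=a(\beta)$ have the blocks
$$a_w^j=\Big(\mu^{-1}\sum_{t\in w}g_t^j,\ (g_t^j)_{t\in w}\Big).$$
Expanding the definitions gives
$$\beta^\top z(h,b)=\langle a,h\rangle-\sum_tb_t\,y_t^\top\beta_t,\qquad \|a_w^j\|^2=\beta^\top\mathbf K_w^j\beta .\tag{2}$$

Throughout, $0\cdot\infty=0$, and $0^{-r}=\infty$ and $\infty^{-r}=0$ for $r>0$.

## 3. A Direct Derivation of the Dual

This section states and proves the main theorem. Let $\Delta$ be the probability simplex in $\mathbb R^{\mathcal V}$, and let
$$\mathcal B=\{\beta:\ \mathbf 0\le\beta_t\le C\mathbf 1,\ \ y_t^\top\beta_t=0\ \ \forall t\}.$$
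For $\gamma\in\Delta$ define
$$\lambda_w(\gamma)=\Big(\sum_{v\in A(w)}d_v^{\,q}\gamma_v^{1-q}\Big)^{\frac1{1-q}},\qquad
R(\gamma,\beta)=\Big(\sum_{w\in\mathcal V}\lambda_w(\gamma)\Big(\sum_{j=1}^n(\beta^\top\mathbf K_w^j\beta)^{\bar p}\Big)^{\bar q/\bar p}\Big)^{1/\bar q},$$
and put $G(\gamma,\beta)=\mathbf 1^\top\beta-\frac12R(\gamma,\beta)$.

**Theorem 1** (Jawanpuria & Nath, 2012).[^2] *The function $H(\gamma)=\max_{\beta\in\mathcal B}G(\gamma,\beta)$ is well defined, finite and convex on $\Delta$, and*
$$P=\min_{\gamma\in\Delta}H(\gamma).\tag{3}$$

[^2]: We correct two slips in the statement as available to us. First, the primal is printed without the factor $\frac12$ that the printed dual requires. For that primal, apply the theorem with weights $\sqrt2\,d_v$, which turns $\frac12R$ into $\frac14R$. Second, the exponent of $d_v$ in $\lambda_w$ is printed as $\bar q$. It must be $q$, as in the authors' gradient formula, since multiplying $d$ by $c$ must divide $R$ by $c^2$.

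*Proof.* Define
$$N_\gamma(h)^q=\sum_v\gamma_v^{1-q}s_v(h)^q=\sum_w\lambda_w(\gamma)^{1-q}\|h_w\|_p^q .\tag{4}$$
The second expression is the first with the sums over $v$ and $w$ exchanged. We minimize
$$\Phi(\gamma,h,b)=\tfrac12N_\gamma(h)^2+L(z(h,b))$$
in the two possible orders.

*i) $\Phi$ is jointly convex.* For scalars $s,\tau\ge0$,
$$\tau^{1-q}s^q=\sup_{r\ge0}\ \big[\,q\,r^{q-1}s-(q-1)\,r^q\tau\,\big].\tag{5}$$
Indeed, the supremum is at $r=s/\tau$ if $\tau>0$, and the case $\tau=0$ is immediate. So the left side is convex in $(s,\tau)$ and nondecreasing in $s$. Each $s_v$ is a seminorm, so $N_\gamma(h)^q$ is convex in $(\gamma,h)$. As $2/q\ge1$, so is $N_\gamma(h)^2$, and hence $\Phi$ is convex.

*ii) Minimizing over $\gamma$ gives the objective of (1).* Take $r=\Omega(h)$ in (5), with $(s,\tau)=(s_v(h),\gamma_v)$, and sum over $v$. This gives $N_\gamma(h)^q\ge\Omega(h)^q$. Equality holds for $\gamma_v=s_v(h)/\Omega(h)$, and for every $\gamma$ if $\Omega(h)=0$. Thus
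$$\Omega(h)=\min_{\gamma\in\Delta}N_\gamma(h).\tag{6}$$

*iii) Minimizing over $(h,b)$ gives $H(\gamma)$.* By (4), $N_\gamma$ is a weighted $\ell_q/\ell_p$-norm. Hölder's inequality with its equality case, applied over $j$ and then over $w$, gives
$$\sup_{N_\gamma(h)\le1}\langle a,h\rangle=\Big(\sum_w\lambda_w(\gamma)\|a_w\|_{2\bar p}^{2\bar q}\Big)^{\frac1{2\bar q}}=R(\gamma,\beta)^{1/2},\tag{7}$$
where the last equality is (2). Extreme weights are covered too. If $\lambda_w=0$, then $h_w$ is forced to vanish. If $\lambda_w=\infty$, then $h_w$ is free, and both sides are infinite unless $a_w=0$.

Now perturb the margins by $u\in\mathbb R^{mT}$:
$$\pi(u)=\inf_{h,b}\ \tfrac12N_\gamma(h)^2+L(z(h,b)+u).$$
The function $\pi$ is convex, being a partial infimum of a convex function, and $0\le\pi\le L$. A finite convex function on $\mathbb R^{mT}$ has a subgradient at every point (Rockafellar, 1970, Theorem 23.4). Hence
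$$\pi(0)=\max_\beta\ \inf_u\ [\pi(u)+\beta^\top u],$$
because the infimum never exceeds $\pi(0)$, and equals it when $-\beta$ is a subgradient at $0$. Substitute $\zeta=z(h,b)+u$ and use (2). The infimum separates into
$$\inf_\zeta\big[L(\zeta)+\beta^\top\zeta\big]\ +\ \inf_b\sum_tb_t\,y_t^\top\beta_t\ +\ \inf_h\big[\tfrac12N_\gamma(h)^2-\langle a,h\rangle\big].$$
The first two terms add up to $\mathbf 1^\top\beta$ if $\beta\in\mathcal B$, and to $-\infty$ otherwise. By (7) and homogeneity, the third is $\inf_{r>0}[\frac12r^2-rR^{1/2}]=-\frac12R(\gamma,\beta)$. Therefore $\inf_{h,b}\Phi(\gamma,h,b)=\pi(0)=H(\gamma)$. In particular $H(\gamma)$ is finite, and the maximum defining it is attained.

By ii) and iii), $P=\inf\Phi=\inf H$. By i) and iii), $H$ is a partial infimum of a convex function, so it is convex. Finally, each $\lambda_w$ is continuous on $\Delta$ or identically infinite. So $H$ is lower semicontinuous, being a supremum of continuous functions, and it attains its minimum on $\Delta$. ∎

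The proof also shows what the dual variable means. If $(h,b)$ solves (1) and $\Omega(h)>0$, then $\gamma_v=s_v(h)/\Omega(h)$ solves (3). Thus $\gamma_v$ is the share of the penalty paid by the sub-lattice $D(v)$. Conversely, if $\gamma$ solves (3), then every minimizer of $\Phi(\gamma,\cdot,\cdot)$ solves (1).

The lattice structure was never used, so the theorem holds for any finite family of overlapping groups. Another non-negative, finite convex loss would change only the infimum over $\zeta$.

We end this section with a by-product. The perturbation argument in iii) applies equally with $\Omega$ in place of $N_\gamma$. Together with (6), it gives
$$P=\max_{\beta\in\mathcal B}\Big[\mathbf 1^\top\beta+\inf_\gamma\inf_h\big(\tfrac12N_\gamma(h)^2-\langle a,h\rangle\big)\Big]=\max_{\beta\in\mathcal B}\ \inf_{\gamma\in\Delta}G(\gamma,\beta).\tag{8}$$
By (3) and (8), $G$ has a saddle point. The minimax equality is thus a consequence of the argument rather than an input to it.

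## 4. Active-set Optimality Condition

The algorithm of Jawanpuria & Nath (2012) solves (3) on a small set of nodes and then tests the result against the whole lattice. Their second theorem justifies the test, and we now derive it from (6) and (7).

Let $\mathcal W$ be a nonempty proper subset of $\mathcal V$ that contains all ancestors of its members. The *sources* of $\mathcal W^c$ are its minimal elements. We require $d_s>0$ for each source $s$, so that the denominators in (9) below are nonzero. Let $\Delta_{\mathcal W}$ be the face of $\Delta$ supported on $\mathcal W$. On this face $\lambda_w=0$ for all $w\notin\mathcal W$, so $G$ coincides with the corresponding function for the node set $\mathcal W$.

A *solution restricted to $\mathcal W$* is a primal-dual optimal pair $(\hat\gamma,\hat\beta)\in\Delta_{\mathcal W}\times\mathcal B$, that is,
$$G(\hat\gamma,\beta)\le G(\hat\gamma,\hat\beta)\le G(\gamma,\hat\beta)\qquad\forall\,\gamma\in\Delta_{\mathcal W},\ \beta\in\mathcal B .$$
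Such a pair exists, by (3) and (8) applied to $\mathcal W$.

**Theorem 2** (Jawanpuria & Nath, 2012). *Let $(\hat\gamma,\hat\beta)$ be a solution restricted to $\mathcal W$, let $\hat\Theta=R(\hat\gamma,\hat\beta)$, and let $\epsilon\ge0$. Suppose that every source $s$ of $\mathcal W^c$ satisfies*
$$\sum_{w\in D(s)}\frac{\hat\beta^\top\big(\sum_j\mathbf K_w^j\big)\hat\beta}{\big(\sum_{v\in A(w)\cap D(s)}d_v\big)^2}\le\hat\Theta+2\epsilon .\tag{9}$$
*Then the duality gap $H(\hat\gamma)-\inf_{\gamma\in\Delta}G(\gamma,\hat\beta)$ is at most $\epsilon$. In particular, $H(\hat\gamma)\le P+\epsilon$.*

*Proof.* Put $a=a(\hat\beta)$ and $\rho=(\hat\Theta+2\epsilon)^{1/2}$, which is finite because $G(\hat\gamma,\hat\beta)=H(\hat\gamma)$ is. It suffices to show that
$$\langle a,h\rangle\le\rho\,\Omega(h)\qquad\forall h.\tag{10}$$
Indeed, (6) and (7) then give $R(\gamma,\hat\beta)\le\rho^2$ for every $\gamma\in\Delta$, which says that $G(\gamma,\hat\beta)\ge H(\hat\gamma)-\epsilon$. The last claim follows from (8).

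Write $h=h'+h''$, where $h'$ keeps the blocks in $\mathcal W$ and $h''$ keeps the others. For $v\notin\mathcal W$ we have $D(v)\subseteq\mathcal W^c$, so $s_v(h')=0$. Hence the minimum in (6) for $h'$ is attained at some $\gamma\in\Delta_{\mathcal W}$. The saddle property gives $R(\gamma,\hat\beta)\le\hat\Theta$, so (7) yields
$$\langle a,h'\rangle\le\rho\,N_\gamma(h')=\rho\,\Omega(h')\le\rho\sum_{v\in\mathcal W}s_v(h).$$

For $h''$ we share each node among its inactive ancestors, following Bach (2009, Proposition 5). For $w\notin\mathcal W$ let $\sigma_w=\sum_{v\in A(w)\setminus\mathcal W}d_v>0$. By Cauchy–Schwarz,
$$\langle a,h''\rangle=\sum_{v\notin\mathcal W}d_v\sum_{w\in D(v)}\frac{\langle a_w,h_w\rangle}{\sigma_w}
\le\sum_{v\notin\mathcal W}\Big(\sum_{w\in D(v)}\frac{\|a_w\|_2^2}{\sigma_w^2}\Big)^{1/2}\cdot d_v\Big(\sum_{w\in D(v)}\|h_w\|_2^2\Big)^{1/2}.$$
The second factor is at most $s_v(h)$, because $p,q\le2$. For the first, choose a source $s\subseteq v$. Then $D(v)\subseteq D(s)\subseteq\mathcal W^c$, so $\sigma_w\ge\sum_{u\in A(w)\cap D(s)}d_u$. By (2) and (9), the first factor is at most $\rho$. Thus $\langle a,h''\rangle\le\rho\sum_{v\notin\mathcal W}s_v(h)$, and adding the two bounds proves (10). ∎

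One might read "restricted solution" more loosely, asking only that $\hat\gamma$ minimize $H$ on $\Delta_{\mathcal W}$ and that $\hat\beta$ maximize $G(\hat\gamma,\cdot)$. The two readings agree when this maximizer is unique. In general the looser one makes Theorem 2 false, as the following example shows.

Take two tasks, the linear kernel on $\mathbb R$, $C=1$, $\mu=1/99$ and $q=3/2$. Let $(d_\emptyset,d_{\{1\}},d_{\{2\}},d_{\{1,2\}})=(0,10,1,2)$ and $\mathcal W^c=\{\{1,2\}\}$. Both tasks have labels $(+1,-1,-1)$, and their inputs are $(1,0,0)$ and $(0,0,1)$. On $\Delta_{\mathcal W}\times\mathcal B$,
$$G=2\beta_{11}+2\beta_{21}-\tfrac12\big(\gamma_{\{1\}}\beta_{11}^3+\gamma_{\{2\}}(10\beta_{23})^3\big)^{2/3}.$$
The choice $\beta_1=\beta_2=(1,1,0)$ shows that $H\ge7/2$ on $\Delta_{\mathcal W}$. Equality holds at the vertex $\hat\gamma_{\{1\}}=1$, where $\hat\beta_1=(1,1,0)$, $\hat\beta_2=(1,0,1)$ is a maximizer. For this pair, (9) with $\epsilon=0$ reads $\frac12\le1$, which is true.

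Now take $h_{0\{1\}}=h_{0\{1,2\}}=\frac12$, $h_{0\{2\}}=-\frac12$ and $b_1=b_2=1$, with all other variables zero. The loss is $3$, and $\Omega=(11\cdot2^{2/3}+2)/(2\sqrt{99})<1$. Hence $P<7/2=H(\hat\gamma)$, so $\hat\gamma$ is not optimal.

## 5. Conclusions

The learning problem for latent task structure discovery and its simplex dual are the two partial minimizations of one convex function. Keeping the exponent $q$, instead of passing to a quadratic, reduces the proof to one scalar identity, Hölder's inequality and the existence of a subgradient. The same identities give a saddle point and the active-set optimality condition.
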